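# Gaussian Summary Statistics for Simulation-Based Inference with Optimal Error 1/n

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian synthetic likelihood calls for a summary statistic that retains the information in the data and is Gaussian under every parameter value. For $n$ i.i.d. observations, standard constructions meet these requirements up to an error of order $n^{-1/2}$. We show that every smooth model satisfying Cramér's condition and a constant-rank condition has a summary of fixed dimension for which both errors are $O(1/n)$ in total variation. Such a model is also within Le Cam distance $O(1/n)$ of a Gaussian experiment. This rate is optimal: no summary of any dimension improves on it if the score satisfies an explicit skewness–kurtosis inequality, or if the model is a full exponential family with a bounded sufficient statistic. For fully curved models with $d$ parameters, the summary dimension needed to reach $1/n$ lies between $d(d+3)/2$ and $d(d+5)/2$. Over Hölder classes, summaries with this accuracy can be learned from polynomially many simulations.

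## 1 Introduction

In simulation-based inference, a dataset $X^{(n)}=(X_1,\dots,X_n)$ comes from a model $P_\theta^{(n)}$ that can be sampled but whose likelihood cannot be evaluated. Most methods first reduce the data to a summary $S\in\mathbb R^p$. Bayesian synthetic likelihood (BSL) then treats $S$ as normal given $\theta$ and estimates its mean and covariance by simulation (Wood, 2010; Price et al., 2018). The method has two sources of error: the summary may discard information, and it may fail to be normal.

Li and Tang (2026) learn a summary together with an amortized posterior estimator. For smooth i.i.d. models they reach a posterior error of order $\sqrt{\log n/n}$, in a rescaled maximum mean discrepancy, with polynomially many simulations. They close by asking how to learn summaries that are informative and also Gaussian, so that BSL can be applied.

This raises a question about the model itself: *how nearly can one statistic be both sufficient and Gaussian?* The maximum likelihood estimator stops at order $n^{-1/2}$ for two classical reasons. It loses information in curved models (Efron, 1975). It is also skewed, and for $d\ge2$ the equations for a transformation that removes the skewness generally have no solution (Hougaard, 1982; Kass, 1984). Appending likelihood derivatives recovers the information but leaves the skewness.

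### 1.1 Main Contribution

Let $\Delta_n(p)$ be the smallest sum of information loss and non-Gaussianity over all $p$-dimensional summaries. We prove four results.

1. **Both obstructions can be removed at once.** We have $\Delta_n(p)=O(1/n)$ for a dimension $p$ that depends only on $d$ (Theorem 1). BSL inherits this accuracy with a fixed number of simulations per likelihood evaluation.
2. **The rate $1/n$ is optimal.** For broad classes of models, $\Delta_n(p)\ge c/n$ uniformly in $p$, with no regularity imposed on the summary or on its Gaussian approximation (Theorems 2 and 5).
3. **The required dimension is about $d^2/2$ in fully curved models.** Below $d(d+3)/2$, every posterior built from a Gaussian likelihood has error at least $cn^{-1/2}$ (Theorem 3). For $d\ge2$ this covers the choice $p=2d$ of Chen et al. (2021) and Li and Tang (2026).
4. **The optimal rate can be learned** from simulations alone (Theorem 4).

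### 1.2 Related Works

First-order theory for BSL with given summaries is due to Frazier et al. (2023). Nguyen et al. (2023) learn a transformation that makes given summaries more nearly normal. Higher-order sufficiency alone is classical (Michel, 1978), as are normalizing transformations of scalar estimators (Efron, 1982). Marsh (2004) gives a local solution of the multivariate equations for removing skewness.

Global Gaussian approximation of experiments goes back to Le Cam (1986). To our knowledge, the available rates for multiparameter models are $n^{-1/2}$ or slower; see Mammen (1986) and Carter (2002).

Our proofs borrow several ideas. Raising the dimension to solve an overdetermined system is the idea of Nash (1956), and Lê (2006) proved an embedding theorem for statistical manifolds. Describing an experiment by the law of its posterior goes back to Blackwell (1951); Bansal et al. (2026) use it to study summaries. Our coupling is a Cornish–Fisher expansion, proved by the Fourier method of Bhattacharya and Rao (1976). Biermé et al. (2012) also use cumulants to bound distances from below on Wiener chaos.

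### 1.3 Notation

The parameter space is $\Theta=[0,1]^d$, the prior is $\Pi$, and $m=d(d+1)/2$. We write $\ell(x,\theta)=\log p(x|\theta)$ and $g(\theta)$ for the Fisher information. Subscripts on $\ell,\mu,\Lambda$ denote derivatives in $\theta$, along a coordinate or a vector $h$. Square brackets denote evaluation of a tensor, as in $g[h,h]$. The distance $\mathrm{TV}$ is half the $L^1$ distance. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$.

### 1.4 Organization

Section 2 defines the criterion and relates it to BSL. Section 3 states the theorems and two examples, and Section 4 lists what remains open. The assumptions and all proofs are in the appendices.

## 2 Gaussian Summaries and Posterior Inference

A *summary* is a measurable, possibly randomized, function $S\in\mathbb R^p$ of $X^{(n)}$. A *working model* is a measurable family $Q=(Q_\theta)$ of laws on $\mathbb R^p$ with densities $q_\theta$. It is *Gaussian* if each $Q_\theta$ is a nondegenerate normal law. Its posterior is $\Pi_Q(d\theta|s)\propto q_\theta(s)\Pi(d\theta)$, read as the zero measure if it cannot be normalized. Define

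$$
\begin{aligned}
\iota(S)&=\mathbb E\,\mathrm{TV}\big(\Pi(\cdot|X^{(n)}),\Pi(\cdot|S)\big)&&\text{(information loss)},\\
\gamma(S,Q)&=\int \mathrm{TV}\big(\mathrm{Law}(S|\theta),Q_\theta\big)\,\Pi(d\theta)&&\text{(error of the working model)},\\
\mathcal E(S,Q)&=\mathbb E\,\mathrm{TV}\big(\Pi(\cdot|X^{(n)}),\Pi_Q(\cdot|S)\big)&&\text{(posterior error)},
\end{aligned}
$$

where $\mathbb E$ refers to the prior-predictive law. Put

$$
\Delta(S,Q)=\iota(S)+\gamma(S,Q),\qquad \Delta_n(p)=\inf_{S,\ Q\text{ Gaussian}}\Delta(S,Q).
$$

Appending an independent normal coordinate shows that $\Delta_n(p)$ is nonincreasing in $p$. We write $\Delta_n(\infty)$ for its limit.

**Proposition 1.** *For every summary and working model,*

$$
\mathcal E\le\iota+2\gamma,\qquad \Delta\le3\mathcal E+\mathrm{TV}\Big(\mathrm{Law}(S),\int Q_\theta\,\Pi(d\theta)\Big).
$$

Thus normality need not be enforced separately at each $\theta$. It suffices to make the posterior accurate and to match one marginal law.

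In practice $Q$ is replaced by an estimate. Unbiased BSL (Price et al., 2018) simulates $M\ge p+4$ summaries at each proposed $\theta$. It then uses the unbiased normal density estimator $\hat q$ of Ghurye and Olkin (1969) in a pseudo-marginal chain. If the sample covariance is singular, let $\hat q$ be a fixed density. The chain targets $\Pi_{\tilde Q}(\cdot|S)$, where $\tilde q_\theta=\mathbb E_\theta\hat q$.

**Proposition 2.** *For every Gaussian $Q$, we have $\mathcal E(S,\tilde Q)\le2(M+1)\,\Delta(S,Q)$.*

We also consider a criterion that involves no prior. The *Le Cam distance* between $(P_\theta^{(n)})$ and $(Q_\theta)$ is the infimum of those $\varepsilon$ for which each family can be mapped to within $\varepsilon$ of the other in $\mathrm{TV}$, uniformly in $\theta$, by a Markov kernel that does not depend on $\theta$.

## 3 Theoretical Investigation

We take $P_\theta^{(n)}=P_\theta^{\otimes n}$. Assumption 1 in Appendix A has four conditions: (1) smoothness, (2) identifiability, (3) constant rank, and (4) Cramér's condition for the score.

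The third says that the covariance matrix of $(\ell_i,\ell_{ij})$ has constant rank $d+r$. Full exponential families have $r=0$. We call a model *fully curved* if $r$ takes its largest value $m$. Set

$$
p_*=\frac{d(d+5)}2\ \text{ if }r=m,\qquad p_*=\binom{d+3}{3}-1\ \text{ otherwise}.
$$

### 3.1 Attaining the Rate 1/n

**Theorem 1 (Upper bound).** *Under Assumption 1 there are a polynomial map $\mu:\Theta\to\mathbb R^{p_*}$, a smooth positive definite $\Sigma(\theta)$ and a constant $C$, none depending on $n$ or $\Pi$, such that $Q_\theta=N(\mu(\theta),\Sigma(\theta)/n)$ has the following properties.*

1. *For every prior there is a summary with $\Delta(S,Q)\le C/n$. It can be taken deterministic if the $P_\theta$ have no atoms.*
2. *The Le Cam distance between $(P_\theta^{(n)})$ and $(Q_\theta)$ is at most $C/n$.*

*For the $d$-dimensional model $N(\theta,g(\theta)^{-1}/n)$, both statements hold with $C/\sqrt n$.*

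**Remark 1.** The posterior $\Pi_Q(\cdot|S)$ is not Gaussian in $\theta$, so it can improve on the Bernstein–von Mises approximation used by Li and Tang (2026). The extra coordinates of $S$ carry the information lost to curvature. They also let the covariance vary with $\theta$ in a way that reproduces the skewness of the score.

### 3.2 Lower Bounds

In all lower bounds, $\Pi$ has a density bounded away from zero on $\Theta$. Let $\kappa_j(\theta,h)$ be the $j$th cumulant of $h^\top\nabla\ell(X,\theta)$ under $P_\theta$.

**Theorem 2 (Lower bound in every dimension).** *Assume conditions (1)–(2), and suppose that for some $\theta\in\Theta$ and $h\in\mathbb R^d$,*

$$
3\kappa_2\kappa_4<4\kappa_3^2. \tag{1}
$$

*Then $\Delta_n(\infty)\ge c/n$ for all large $n$. The Le Cam distance from $(P_\theta^{(n)})$ to every Gaussian working model, of any dimension, is also at least $c/n$.*

**Remark 2.** A Gaussian log-likelihood ratio is a quadratic polynomial in normal variables, and its cumulants satisfy the reverse of (1). Gaussian models can therefore match any skewness, but the skewness forces a minimum kurtosis. Condition (1) holds for Bernoulli and Poisson models, and whenever some direction of the score has negative excess kurtosis. Some hypothesis is necessary, since $\Delta_n(\infty)=0$ for Gaussian simulators.

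**Theorem 3 (Summary dimension).** *Assume conditions (1)–(3). For all large $n$, every $p$-dimensional summary and Gaussian working model satisfy*

$$
\mathcal E(S,Q)\ge c\ \text{ if }p<d,\qquad \mathcal E(S,Q)\ge c\,n^{-1/2}\ \text{ if }p<d+r.
$$

By Proposition 1, the same orders bound $\Delta_n(p)$ from below.

### 3.3 Oracle Inequality

Suppose we know only that the simulator belongs to a class $\mathcal M$. We observe $N\ge2$ independent pairs $(\theta_j,X_j^{(n)})$ with $\theta_j\sim\Pi$. Let $\mathcal N(u)$ be the $u$-covering number of $\mathcal M$ for the supremum over $\theta$ of the single-observation Hellinger distance.

**Theorem 4 (Oracle inequality).** *For each $u>0$ with $\mathcal N(u)<\infty$ there is an estimator $(\hat S,\hat Q)$ of dimension $p$, with $\hat Q$ Gaussian, such that with probability at least $1-1/N$,*

$$
\Delta(\hat S,\hat Q)\le\Delta_n(p)+C\bigg(\sqrt n\,u+\sqrt{\frac{\log(N\mathcal N(u))}{N}}\bigg).
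$$

*The constant $C$ is universal.*

**Remark 3.** If $\ell$ lies in a Hölder ball of order $s$ on $[0,1]^{d_X}\times\Theta$, then $\log\mathcal N(u)\lesssim u^{-(d+d_X)/s}$. Take $u=n^{-3/2}$ and $p=p_*$. Under Assumption 1, the error is $O(1/n)$ once

$$
N\ge n^{2+3(d+d_X)/(2s)}.
$$

For $s\ge3$ this is below the budget $n^{2+d_X+d/2}$ with which Li and Tang (2026) reach $\sqrt{\log n/n}$. Their assumptions allow less smoothness and noncompact spaces. Our estimator searches a finite cover, and we make no claim about its running time.

### 3.4 Example 1: Exponential Family Models

Let $p(x|\theta)=h_0(x)\exp\{\theta^\top t(x)-\psi(\theta)\}$ be a minimal family, with $\Theta$ in the interior of the natural parameter space. An exactly sufficient statistic exists, so only normality is at issue. A function on an interval is *operator convex* if it is convex on symmetric matrices of every size with spectrum in that interval.

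**Theorem 5 (Exponential families).** *If $\liminf_n n\Delta_n(\infty)=0$, then $\psi$ is operator convex on the middle half of every segment in the interior of $\Theta$. This is impossible when $t$ is bounded.*

*Hence, if $t$ is bounded and $t(X)$ has an absolutely continuous component, then $\Delta_n(p)\asymp1/n$ uniformly over $p_*\le p\le\infty$.*

No condition on cumulants is needed here.

### 3.5 Example 2: A Fully Curved Model

**Corollary 1.** *For the Student location model $p(x|\theta)\propto(\nu+\|x-\theta\|^2)^{-(\nu+d)/2}$ on $\mathbb R^d$, with $\nu\ge d/3$,*

$$
\Delta_n(p)\asymp\begin{cases}1,&p<d,\\ n^{-1/2},&d\le p<d(d+3)/2,\\ n^{-1},&d(d+5)/2\le p\le\infty.\end{cases}
$$

## 4 Discussion

Sufficiency and normality are compatible up to order $1/n$, and in general no further. Reaching this order in a fully curved model takes about $d^2/2$ summaries.

Several questions remain. Our bounds on the critical dimension differ by $d$. We do not know which curved models violating (1) admit a faster rate. The upper bound does not cover lattice or dependent data. Theorems 2 and 5 bound $\Delta$, so they do not exclude a more accurate BSL posterior built from a non-Gaussian summary. Finally, Proposition 1 suggests training a network on posterior error plus a penalty on the marginal law of the summary. We have not analyzed that procedure.

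## Appendix A: Assumptions and Preliminary Facts

**Assumption 1.** For $\theta$ in an open convex set $\Theta^+\supset\Theta$, the law $P_\theta$ has a positive density with respect to a fixed $\sigma$-finite measure on $\mathbb R^{d_X}$, and $\ell(x,\cdot)$ is infinitely differentiable. Moreover:

1. *(Smoothness.)* For each $k$, all $\theta$-derivatives of $\ell$ of orders $1,\dots,k$ are bounded on $\Theta^+$ by a function $F_k(x)$ with $\sup_\theta\mathbb E_\theta e^{F_k/C_k}\le C_k$.
2. *(Identifiability.)* The map $\theta\mapsto P_\theta$ is injective and $g(\theta)$ is nonsingular.
3. *(Constant rank.)* The covariance $\mathcal V(\theta)$ of the centered vector $u=\big((\ell_i)_i,(\ell_{ij}+g_{ij})_{i\le j}\big)$ has constant rank $d+r$.
4. *(Cramér's condition.)* For each $\delta>0$, $\ \sup_{\theta\in\Theta}\sup_{\|t\|\ge\delta}|\mathbb E_\theta e^{it^\top\nabla\ell}|<1$.

Since $p(x|\theta')\le p(x|\theta)e^{F_1(x)\sqrt d\|\theta'-\theta\|}$, moments of derivatives of $\ell$ may be differentiated under the integral. Put $\Gamma_{ij,k}=\mathbb E_\theta\ell_{ij}\ell_k$, $T_{ijk}=\mathbb E_\theta\ell_i\ell_j\ell_k$ and $K_{ijk}=\mathbb E_\theta\ell_{ijk}$. Differentiating $g_{ij}=\mathbb E_\theta\ell_i\ell_j=-\mathbb E_\theta\ell_{ij}$ gives

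$$
\partial_kg_{ij}=\Gamma_{ik,j}+\Gamma_{jk,i}+T_{ijk}=-K_{ijk}-\Gamma_{ij,k}. \tag{2}
$$

Let $L(h)$ be the log-likelihood ratio of $\theta+h/\sqrt n\in\Theta$ to $\theta$, and let $(Z,W)=n^{-1/2}\sum_iu(X_i,\theta)$. Taylor's theorem gives, for all such $h$,

$$
L(h)=h^\top Z-\tfrac12g[h,h]+\frac{3W[h,h]+K[h,h,h]}{6\sqrt n}+O\Big(\frac{\rho(1+\|h\|)^4}n\Big). \tag{3}
$$

Throughout, $\rho\ge0$ denotes a random variable that does not depend on $h$ and whose second moment is bounded uniformly in $n$ and $\theta$. In (3) it collects the normalized centered sum of third derivatives and the average of $F_4(X_i)$.

**Quadratic polynomials.** Let $\xi$ be standard normal in any dimension, and let $f=c+v^\top\xi+\xi^\top A\xi-\operatorname{tr}A$ with $A$ symmetric. Hypercontractivity gives $\|f\|_k\le(k-1)\|f\|_2$ for $k\ge2$. With the Paley–Zygmund inequality,

$$
\|f\|_2^2=c^2+\|v\|^2+2\|A\|_F^2,\qquad \mathbb P\big(|f|\ge\|f\|_2/2\big)\ge1/144. \tag{4}
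$$

Rotate so that $2A=\operatorname{diag}(a_j)$. Gaussian integration gives

$$
\log\mathbb Ee^{zf}=cz+\sum_j\Big\{\frac{v_j^2z^2}{2(1-a_jz)}-\frac{\log(1-a_jz)+a_jz}2\Big\}=cz+z^2\!\int\frac{\sigma(da)}{1-az}, \tag{5}
$$

for imaginary $z$ and for real $z$ with all $a_jz<1$. Here

$$
\sigma=\tfrac12\sum_j\big(v_j^2\delta_{a_j}+|a|\,\mathbf 1\{a\text{ lies between }0\text{ and }a_j\}\,da\big)
$$

is a positive measure. The cumulants of $f$ are $k_j=j!\int a^{j-2}d\sigma$ for $j\ge2$. By the Cauchy–Schwarz inequality and the form of $\sigma$,

$$
3k_2k_4\ge4k_3^2,\qquad \max_ja_j^4\le k_4. \tag{6}
$$

## Appendix B: Proof of Main Results

### B.1 Proof of Propositions 1 and 2

If two joint laws are at distance $\tau$, the triangle inequality shows that their conditional laws are at average distance at most $2\tau$. The joint law of $(\theta,S)$ is at distance $\gamma$ from $\Pi\otimes Q$. Hence $\mathcal E\le\iota+2\gamma$.

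Next, $\Pi(\cdot|S)=\mathbb E[\Pi(\cdot|X^{(n)})\mid S]$. Jensen's inequality gives $\mathbb E\,\mathrm{TV}(\Pi(\cdot|S),\Pi_Q(\cdot|S))\le\mathcal E$. Thus $\iota\le2\mathcal E$, and $\gamma$ is at most $\mathcal E$ plus the distance between the two marginals on $\mathbb R^p$. This proves Proposition 1.

The estimator $\hat q$ is a probability density: under normal sampling, it is the conditional density of one draw given the sample mean and covariance. It therefore defines a Markov kernel that sends $Q_\theta^{\otimes M}$ to $Q_\theta$. Consequently $\mathrm{TV}(\tilde Q_\theta,Q_\theta)\le M\,\mathrm{TV}(\mathrm{Law}(S|\theta),Q_\theta)$, and so $\gamma(S,\tilde Q)\le(M+1)\gamma(S,Q)$. Proposition 1 completes the proof. ∎

### B.2 Proof of Theorem 1

We may assume that $n$ is large. The following two lemmas are proved in Appendix C.

**Lemma 1 (Gaussian embedding).** *There are a polynomial map $\mu:\Theta\to\mathbb R^{p_*}$, whose first $d$ coordinates are $\theta$, and a smooth positive definite $\Lambda=\Sigma^{-1}$ with the following property. Put*

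$$
B_{ij}=\Lambda\mu_{ij}+\Lambda_i\mu_j+\Lambda_j\mu_i,
$$

*and let $J$ be the matrix with rows $(\Lambda\mu_i)^\top$ and $B_{ij}^\top$, $i\le j$. Then $J\Sigma J^\top=\mathcal V$ on $\Theta$.*

**Lemma 2 (Coupling).** *Let $w\in\mathbb R^p$ have mean zero, identity covariance and $\mathbb Ee^{\|w\|/C}\le C$. Suppose its first $d$ coordinates satisfy Cramér's condition. Let $A_1,\dots,A_d$ be symmetric matrices of norm at most $C$ with*

$$
\sum_{a\le d}t_a\,t^\top A_at=\tfrac16\mathbb E(t^\top w)^3\qquad\text{for }t\in\mathbb R^d\times\{0\}.
$$

*Let $V$ be $n^{-1/2}$ times a sum of $n$ independent copies of $w$. Then $V$ can be coupled with $\xi\sim N(0,I_p)$ so that, outside an event of probability $O(1/n)$,*

$$
\|V-\xi\|\le\frac{\rho}{\sqrt n},\qquad\Big|V_a-\xi_a-\frac{\xi^\top A_a\xi-\operatorname{tr}A_a}{\sqrt n}\Big|\le\frac\rho n\quad(a\le d).
$$

*The constants depend only on $p$ and on the bounds in the hypotheses.*

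**Step 1: the Gaussian likelihood.** Fix $\theta$ and write $Y=\mu(\theta)+y/\sqrt n\sim Q_\theta$, so that $y\sim N(0,\Sigma)$. Let $L'(h)=\log(q_{\theta+h/\sqrt n}/q_\theta)(Y)$. Put

$$
\alpha=\mu_h^\top\Lambda\mu_{hh},\qquad\beta=\mu_h^\top\Lambda_h\mu_h,
$$

$$
Z_i'=y^\top\Lambda\mu_i-\frac{y^\top\Lambda_iy-\operatorname{tr}(\Sigma\Lambda_i)}{2\sqrt n},\qquad W'_{ij}=y^\top B_{ij}.
$$

Expanding the normal log-density gives

$$
L'(h)=h^\top Z'-\tfrac12\mu_h^\top\Lambda\mu_h+\frac{W'[h,h]-\alpha-\beta}{2\sqrt n}+O\Big(\frac{(1+\|y\|^2)(1+\|h\|)^4}n\Big).
$$

By Lemma 1, $g[h,h]=\mu_h^\top\Lambda\mu_h$ identically in $\theta$, so $\partial_hg[h,h]=2\alpha+\beta$. The lemma also gives $\Gamma[h,h,h]=B_{hh}^\top\mu_h=\alpha+2\beta$. Then (2) yields

$$
T[h,h,h]=-3\beta,\qquad K[h,h,h]=-3(\alpha+\beta). \tag{7}
$$

Hence $L'$ satisfies (3) with $(Z',W')$ in place of $(Z,W)$.

**Step 2: coupling at a fixed parameter.** Let $y'\sim N(0,\Sigma)$ be independent of $X\sim P_\theta$, and set

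$$
v=y'+\Sigma J^\top\mathcal V^+(u-Jy').
$$

The pseudoinverse $\mathcal V^+$ is bounded on $\Theta$ because the rank is constant. Both $u$ and $Jy'$ have covariance $\mathcal V$ and lie in its range. It follows that $Jv=u$ and $\operatorname{Cov}(v)=\Sigma$.

Let $D\mu$ be the Jacobian of $\mu$. Choose a square matrix $E$ with $E\Sigma E^\top=I$ whose first $d$ rows are $g^{-1/2}(D\mu)^\top\Lambda$. Then $w=Ev$ has identity covariance, and its first $d$ coordinates are $g^{-1/2}\nabla\ell$. With $\xi=Ey$,

$$
(g^{-1/2}Z')_a=\xi_a+\frac{\xi^\top A_a\xi-\operatorname{tr}A_a}{\sqrt n},\qquad A_a=-\tfrac12\sum_i(g^{-1/2})_{ai}E^{-\top}\Lambda_iE^{-1}.
$$

For $t=(g^{1/2}h,0)$ we have $E^{-1}t=\Sigma E^\top t=\mu_h$ and $t^\top w=h^\top\nabla\ell$. The hypothesis of Lemma 2 therefore reads $-\beta/2=T[h,h,h]/6$, which is (7).

Since $(Z,W)=JE^{-1}V$, Lemma 2 couples $X^{(n)}\sim P_\theta^{(n)}$ and $Y\sim Q_\theta$ so that $\|Z-Z'\|\le\rho/n$ and $\|W-W'\|\le\rho/\sqrt n$ outside an event of probability $C/n$. Outside that event,

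$$
|L(h)-L'(h)|\le\rho(1+\|h\|)^4/n\qquad\text{for all admissible }h. \tag{8}
$$

**Step 3: the posteriors.** Let $a$ and $b$ be the densities of $\Pi(\cdot|X^{(n)})$ and $\Pi_Q(\cdot|Y)$ with respect to $\Pi$. Write $\mathbb E_a,\mathbb E_b$ for integration over $h$ under these posteriors.

We have $\log(a/b)=L-L'-c_0$ for some $c_0$ that does not depend on $h$. Both Kullback–Leibler divergences are nonnegative, so $\mathbb E_b(L-L')\le c_0\le\mathbb E_a(L-L')$. Together with $|a-b|\le\frac12(a+b)|\log(a/b)|$, this gives

$$
\mathrm{TV}(a,b)\le\mathbb E_a|L-L'|+\mathbb E_b|L-L'|.
$$

By (8) and the Cauchy–Schwarz inequality,

$$
\mathbb E_\theta\mathrm{TV}(a,b)\le\frac Cn\Big(1+\mathbb E_\theta\mathbb E_a\|h\|^8+\mathbb E_\theta\mathbb E_b\|h\|^8\Big). \tag{9}
$$

Both experiments have an estimator with $\sup_\theta\mathbb E_\theta\|\sqrt n(\hat\theta-\theta)\|^8\le C$. For $Q$, take the first $d$ coordinates of $Y$. For $P$, a truncated score has a mean map with invertible Jacobian near any given parameter, and any two distinct parameters are separated by an indicator. Compactness gives a bounded vector-valued function $\phi$ with $\|\mathbb E_\theta\phi-\mathbb E_{\theta'}\phi\|\ge c\|\theta-\theta'\|$ on $\Theta$. The minimum-distance estimator based on $\phi$ then works by Hoeffding's inequality.

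Now let $\theta\sim\Pi$. A posterior draw has the same joint law with the data as $\theta$ does. Comparing both with $\hat\theta$ shows that the bracket in (9) has $\Pi$-integral at most $C$, for every prior.

**Step 4: removing the dependence on $\theta$.** Integrating (9) gives

$$
|\mathbb E\Psi(a)-\mathbb E\Psi(b)|\le C/n \tag{10}
$$

for every functional $\Psi$ that is 1-Lipschitz in $\mathrm{TV}$. The expectations are under the two prior-predictive laws. Kantorovich–Rubinstein duality on $L^1(\Pi)$ gives a coupling of $a$ and $b$ with $\mathbb E\,\mathrm{TV}(a,b)\le C/n$. Drawing $X^{(n)}$ given $a$ and $Y$ given $b$ lifts it to a coupling of the predictive laws.

Draw $S$ from the conditional law of $Y$ given $X^{(n)}$ under this coupling. This summary has marginal law $\int Q_\theta\,d\Pi$ and satisfies $\mathcal E\le C/n$. Proposition 1 gives $\Delta(S,Q)\le3C/n$.

If there are no atoms, partition the data space into countably many Borel cells on which the posterior has diameter at most $1/n$. On each cell of positive mass, choose a measurable map that sends the conditional law of $X^{(n)}$ to the conditional law of $Y$ given that cell. This keeps the marginal law and increases $\mathcal E$ by at most $2/n$. Part 1 follows.

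For part 2 we use Le Cam's randomization criterion (Torgersen, 1991, Chapter 6). For dominated experiments on Euclidean spaces, the Le Cam distance is the largest difference of Bayes risks over finitely supported priors, finite action sets and losses in $[0,1]$. The minimal posterior loss is 1-Lipschitz in $\mathrm{TV}$. Since $Q$ and $C$ do not depend on the prior, (10) proves part 2.

For the last assertion, take $\mu(\theta)=\theta$ and $\Lambda=g$. Apply Lemma 2 to $w=g^{-1/2}\nabla\ell$ with $A_a=\mathbb E(w_aww^\top)/6$, and use only its first bound. Then (8) holds with $\sqrt n$ in place of $n$, and Steps 3–4 apply with the same change. ∎

### B.3 Proof of Theorem 2

For any summary and Gaussian working model, let $a_\theta(X^{(n)})$ and $b_\theta(S)$ be the two posterior densities with respect to $\Pi$, given by Bayes' formula. Put

$$
e(\theta)=\mathbb E|a_\theta-b_\theta|,\qquad\varepsilon(\theta)=e(\theta)+\mathrm{TV}(\mathrm{Law}(S|\theta),Q_\theta).
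$$

Then $\int e\,d\Pi=2\mathcal E$ and $\int\varepsilon\,d\Pi\le5\Delta$.

**Lemma 3.** *Let $L$ and $L'$ be the log-likelihood ratios of $\theta'$ to $\theta$, computed from $X^{(n)}$ under the true model and from $S$ under $Q$. For every $B>0$,*

$$
\mathbb E_\theta\big[\min(1,|L-L'|)\,\mathbf 1\{\max(L,L')\ge-B\}\big]\le3e(\theta)+2e^Be(\theta').
$$

Suppose that $\Delta(S,Q)=o(1/n)$ along a subsequence. By continuity, (1) holds for a fixed $h$ on a closed ball in the interior of $\Theta$. Averaging over this ball gives points $\theta_n$ with $\varepsilon(\theta_n)+\varepsilon(\theta_n+h/\sqrt n)=o(1/n)$. We may assume that $\theta_n$ converges.

Let $L_n$ and $L_n'$ be the log-likelihood ratios of this pair, distributed under $P_{\theta_n}^{(n)}$ and $Q_{\theta_n}$ respectively. Lemma 3 gives

$$
\mathbb Ef(L_n)-\mathbb Ef(L_n')=o(1/n)\qquad\text{for every }f\in C_c^\infty(\mathbb R). \tag{11}
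$$

The same conclusion holds if the Le Cam distance is $o(1/n)$. Indeed, $\mathbb E\min(e^L,t)/(1+t)$ is a Bayes testing risk, and $f(L)=-\int_0^\infty(f\circ\log)''(t)\min(e^L,t)\,dt$. It remains to show that (11) is impossible.

Let $k_j,k_j'$ be the cumulants of $L_n,L_n'$, and let $\varphi_n,\varphi_n'$ be their characteristic functions. Each summand of $\sqrt nL_n$ equals $h^\top\nabla\ell+O(F_2/\sqrt n)$. With $\kappa_j$ evaluated at the limit of $\theta_n$, we get

$$
k_1\to-\kappa_2/2,\quad k_2\to\kappa_2,\quad\sqrt nk_3\to\kappa_3,\quad nk_4\to\kappa_4,
$$

$$
\log\varphi_n(t)=\sum_{j\le4}k_j\frac{(it)^j}{j!}+O(|t|^5n^{-3/2})\qquad(|t|\le c\sqrt n).
$$

By (11), $L_n'$ has the same normal limit as $L_n$. It is a quadratic polynomial in normal variables, so (4) and hypercontractivity give convergence of all its moments. Hence

$$
\delta_n:=n^{-1}+\sum_{j\le4}|k_j'-k_j|\to0,\qquad k_4'\lesssim\delta_n.
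$$

By (5) and (6), for all real $t$,

$$
\log\varphi_n'(t)=\sum_{j\le4}k_j'\frac{(it)^j}{j!}+O(|t|^5\delta_n^{5/4}).
$$

Thus $|\varphi_n'-\varphi_n|\lesssim\delta_n(1+|t|)^5$ for $|t|\le c\sqrt n$. For larger $t$ this bound is trivial, since $\delta_n\ge1/n$.

Pass to a subsequence on which $(k_j'-k_j)/\delta_n\to c_j$. Then $(\varphi_n'-\varphi_n)/\delta_n$ converges pointwise to $\varphi_\infty(t)\sum_jc_j(it)^j/j!$, where $\varphi_\infty$ is the limiting normal characteristic function. By (11) and dominated convergence, this limit integrates to zero against the Fourier transform of every $f\in C_c^\infty$. So every $c_j$ vanishes.

Therefore $\sum_j|k_j'-k_j|=o(\delta_n)$, which forces $k_j'=k_j+o(1/n)$. We obtain

$$
n\big(3k_2'k_4'-4k_3'^2\big)\to3\kappa_2\kappa_4-4\kappa_3^2<0,
$$

contradicting (6). ∎

### B.4 Proof of Theorem 3

Suppose $p<k:=d+r$ and $\mathcal E=o(n^{-1/2})$ along a subsequence. Let $\mathcal H$ consist of $0$, the coordinate vectors, their pairwise sums, and the negatives of these. Averaging over an interior ball gives a convergent sequence $\theta_n$ with $\sum_{h\in\mathcal H}e(\theta_n+h/\sqrt n)=o(n^{-1/2})$.

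The variables $L(h)$ are tight under $\theta_n$. Lemma 3 therefore gives $L'(h)=L(h)+o_P(n^{-1/2})$ for $h\in\mathcal H$. By (3), up to deterministic terms,

$$
\tfrac12\{L'(h)-L'(-h)\}=h^\top Z+o_P(1),\qquad\sqrt n\{L'(h)+L'(-h)\}=W[h,h]+o_P(1).
$$

These quantities determine $(Z,W)$ linearly, and $(Z,W)$ has a normal limit of rank $k$. Each $L'(h)$ is a quadratic polynomial in $S$. So there are quadratic maps $f_n:\mathbb R^p\to\mathbb R^k$ such that $f_n(S)$ converges in law to a nondegenerate normal vector.

Fix $D$ with $\binom{D+k}k>\binom{2D+p}p$. Counting dimensions gives a polynomial of degree at most $D$, with coefficient vector of norm one, that vanishes on the range of $f_n$. A subsequential limit is a nonzero polynomial that vanishes almost surely at a nondegenerate normal vector. This is impossible.

If $p<d$ and $\mathcal E\to0$, the same argument applies to $Z$ alone. ∎

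### B.5 Proof of Theorem 4

Let $P,P'$ be two joint laws of $(\theta,X^{(n)})$ with prior $\Pi$, at distance $\tau$. Fix $(S,Q)$. Passing from $P$ to $P'$ changes $\gamma$ by at most $\tau$. Since $\iota=\mathrm{TV}(P_{\theta,X,S},P_{X,S}\otimes P_{\theta|S})$, the first observation in B.1 shows that $\iota$ changes by at most $4\tau$.

Each member of the cover defines a joint law, and one of these is within $\sqrt n\,u$ of the truth. Apply the minimum-distance estimator (Devroye and Lugosi, 2001, Theorem 6.3). Its error is at most three times the best error, plus twice the largest deviation of the empirical measure over at most $\mathcal N(u)^2$ fixed sets. By Hoeffding's inequality, with probability at least $1-1/N$ its error satisfies

$$
\tau\le3\sqrt n\,u+C\sqrt{\log(N\mathcal N(u))/N}.
$$

Choose $(\hat S,\hat Q)$ within $u$ of optimal for the selected simulator. Changing the law twice gives $\Delta(\hat S,\hat Q)\le\Delta_n(p)+u+10\tau$. ∎

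### B.6 Proof of Theorem 5

Suppose $n\Delta(S,Q)\to0$ along a subsequence, and fix an interior segment $[a,b]$. All constants below are independent of the dimension of $S$. In this proof, subscripts index points of a grid.

Put $G=4\lceil\sqrt n\rceil$ and $\theta_k=z_n+a+(k/G)(b-a)$ for $0\le k\le G$. Define

$$
\varepsilon_k=n^{-2}+\varepsilon(\theta_{k-1})+\varepsilon(\theta_k)+\varepsilon(\theta_{k+1}),\qquad\eta=G\sum_{0<k<G}\varepsilon_k.
$$

Averaging the shift $z_n$ over a slowly shrinking ball, we can arrange that $z_n\to0$ and $\eta\to0$. Write $Q_k=Q_{\theta_k}=N(\mu_k,\Lambda_k^{-1})$, with density $q_k$.

**Step 1: second differences.** Put $f_k=\log q_k+n\psi(\theta_k)$ and $D_k=f_{k+1}-2f_k+f_{k-1}$. The corresponding second difference for the true likelihood is identically zero. The true log-likelihood ratios between neighboring grid points are uniformly tight.

By Lemma 3 and Markov's inequality, for large $C$ and $n$ the bounds $|D_k|\le C\varepsilon_k$ and $|\log(q_{k+1}/q_k)|\le C$ hold with $Q_k$-probability greater than $1-1/144$. Then (4) gives

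$$
\|D_k\|_{L^2(Q_k)}\lesssim\varepsilon_k,\qquad\|\log(q_{k+1}/q_k)\|_{L^2(Q_k)}\lesssim1. \tag{12}
$$

**Step 2: comparing the normal laws.** Fix a vector $y\ne0$ and put $x_k=y^\top\Lambda_ky>0$. The quadratic part of the first bound in (12) gives $|x_{k+1}-2x_k+x_{k-1}|\lesssim\varepsilon_kx_k$. So $(x_k)$ differs from its chord by at most $C\eta\max_kx_k$. For large $n$, it follows that $x_k\ge\max_jx_j/5$ whenever $G/4\le k\le3G/4$.

From now on all indices lie in this range. After a linear change of coordinates, every $\Lambda_k$ has spectrum in $[1/5,5]$. The second bound in (12) gives $\|\Lambda_{k+1}-\Lambda_k\|_F+\|\mu_{k+1}-\mu_k\|\lesssim1$. Summing,

$$
\|\Lambda_j^{-1}-\Lambda_k^{-1}\|_F+\|\mu_j-\mu_k\|\lesssim\sqrt n.
$$

Now write $D_j$ as a polynomial in the standardized variable of $Q_k$. By the last display and (12), its coefficients in the notation of (4) satisfy

$$
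|c|\lesssim n\varepsilon_j,\qquad\|v\|\lesssim\sqrt n\,\varepsilon_j,\qquad\|A\|_F\lesssim\varepsilon_j. \tag{13}
$$

**Step 3: operator convexity.** Let $k_0=G/4$ and $k_1=3G/4$. Take $\lambda\in[0,1]$ such that $k=(1-\lambda)k_0+\lambda k_1$ is an integer. Summing second differences gives

$$
f:=(1-\lambda)f_{k_0}+\lambda f_{k_1}-f_k=\sum_{k_0<j<k_1}w_jD_j,\qquad0\le w_j\le G.
$$

Thus $f$ satisfies (13) with $\eta$ in place of $\varepsilon_j$, and (5) gives $\log\mathbb E_{Q_k}e^f=O(n\eta)$. Equivalently,

$$
H_n(\lambda):=\frac1n\log\int q_{k_0}^{1-\lambda}q_{k_1}^\lambda=\psi(\theta_k)-(1-\lambda)\psi(\theta_{k_0})-\lambda\psi(\theta_{k_1})+O(\eta).
$$

Since $H_n$ is convex, this convergence extends from the grid to every $\lambda\in(0,1)$.

The function $nH_n$ is the cumulant generating function of the quadratic polynomial $\log(q_{k_1}/q_{k_0})$ under $Q_{k_0}$. It has the form (5), with $\sigma$ supported on $a<1$. Each function $\lambda^2/(1-a\lambda)$ is operator convex on $(0,1)$, because the matrix square and the inverse of a positive matrix are convex. Pointwise limits preserve operator convexity. Hence $\psi$ is operator convex on the middle half $[a',b']$ of the segment.

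**Step 4: bounded statistics.** An operator convex function on an interval continues analytically to the upper and lower half-planes, by its integral representation (Bhatia, 1997, Theorem V.4.6). If $t$ is bounded, then $\lambda\mapsto\mathbb E_{a'}\exp\{\lambda(b'-a')^\top t(X)\}$ is entire of exponential type. By Step 3 it has a holomorphic logarithm in both half-planes, and it is positive on the real axis. So it has no zeros.

Hadamard's factorization theorem makes this function equal to $e^{c\lambda}$. Then $(b'-a')^\top t(X)$ is constant, contradicting minimality.

Finally, suppose also that $t(X)$ has an absolutely continuous component. The density ratios between parameters are bounded, so Cramér's condition holds uniformly in $\theta$. Theorem 1 applies with $r=0$. ∎

### B.7 Proof of Corollary 1

Put $y=x-\theta$. All derivatives of $\ell$ of positive order are bounded, and

$$
\ell_i=\frac{(\nu+d)y_i}{\nu+\|y\|^2},\qquad\ell_{ij}=(\nu+d)\Big\{\frac{2y_iy_j}{(\nu+\|y\|^2)^2}-\frac{\delta_{ij}}{\nu+\|y\|^2}\Big\}.
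$$

The score has a density that does not depend on $\theta$, so Cramér's condition holds.

Suppose $c_0+\sum c_i\ell_i+\sum c_{ij}\ell_{ij}\equiv0$ with $(c_{ij})$ symmetric. Letting $\|y\|\to\infty$ gives $c_0=0$, and parity gives $c_i=0$. Setting $y=0$ gives $\sum c_{ii}=0$, and then $\sum c_{ij}y_iy_j\equiv0$. So the model is fully curved.

The score is a constant multiple of $\sqrt{B(1-B)}\,\omega$, where $B\sim\mathrm{Beta}(d/2,\nu/2)$ and $\omega$ is independent and uniform on the sphere. With $b=\nu/2$ and $s=(d+\nu)/2$,

$$
\frac{\mathbb E\ell_1^4}{(\mathbb E\ell_1^2)^2}=\frac{3(b+1)s(s+1)}{b(s+2)(s+3)}.
$$

This is less than 3 when $s\le4b$, that is, when $\nu\ge d/3$. So (1) holds, and Theorems 1–3 give the result. ∎

## Appendix C: Proof of Technical Lemmas

### C.1 Proof of Lemma 1

Repeated indices $a,b$ are summed. Put $\Gamma_{ij}^a=(g^{-1})_{ab}\Gamma_{ij,b}$, and let $\Omega$ be the $m\times m$ covariance matrix of the residuals $\ell_{ij}-\Gamma^a_{ij}\ell_a$. It has constant rank $r$, so $\Omega^{1/2}$ is smooth. With $B^\perp_{ij}=B_{ij}-\Gamma_{ij}^a\Lambda\mu_a$, it suffices to arrange that

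$$
\mu_i^\top\Lambda\mu_j=g_{ij},\qquad(B_{ij}^\perp)^\top\mu_k=0,\qquad(B_{ij}^\perp)^\top\Sigma B^\perp_{kl}=\Omega_{ij,kl}. \tag{14}
$$

**A moving basis.** Take

$$
\mu(\theta)=\big(\theta,\ (\theta_i\theta_j)_{i\le j},\ c(\theta)\big)\in\mathbb R^{d+m+s},
$$

where $c$ is a vector of $s$ cubic forms to be chosen. The vectors $\mu_i$, the vectors $\mu_{ij}$ with $i\le j$, and the last $s$ coordinate vectors form a basis at every $\theta$. We specify $\Lambda$ through the Gram matrix $G$ of $\langle e,e'\rangle=e^\top\Lambda e'$ in this basis. Its blocks are indexed by the three groups of vectors.

Since $B_{ij}=\partial_i(\Lambda\mu_j)+\partial_j(\Lambda\mu_i)-\Lambda\mu_{ij}$, every basis vector $e$ satisfies

$$
B_{ij}^\top e=\partial_i\langle\mu_j,e\rangle+\partial_j\langle\mu_i,e\rangle-\langle\mu_j,\partial_ie\rangle-\langle\mu_i,\partial_je\rangle-\langle\mu_{ij},e\rangle. \tag{15}
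$$

Only the first block row of $G$ is differentiated here. Once that row is fixed, the remaining equations are algebraic.

**The first two conditions.** By (2), the array

$$
\tau_{ijk}=\tfrac13(\partial_ig_{jk}+\partial_jg_{ik}-\Gamma_{ij,k})=\tfrac13(\Gamma_{ij,k}+\Gamma_{ik,j}+\Gamma_{jk,i}+2T_{ijk})
$$

is totally symmetric. Set $G_{11}=g$ and $\langle\mu_k,\mu_{ij}\rangle=\tau_{ijk}$. Then (15) gives $B_{ij}^\top\mu_k=\Gamma_{ij,k}$. The first two conditions of (14) follow.

**The third condition.** Write $G_{22}=H+G_{21}g^{-1}G_{12}$, where $H$ will be positive definite. Choose $G_{33}$ so that the Schur complement of the upper two-by-two block is $I_s$. Then $G$ is positive definite.

The pairings of the $B_{ij}^\perp$ with the basis form a matrix $(0,B_2,B_3)$. By (15),

$$
B_2=R+\Xi-H,\qquad B_3=R_3-G_{23}.
$$

Here $R_3$ is determined by the model and the function $G_{13}$, and

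$$
R_{ij,kl}=\partial_i\tau_{jkl}+\partial_j\tau_{ikl}-\Gamma_{ij}^a\tau_{akl}-\tau_{ija}(g^{-1})_{ab}\tau_{bkl},
$$

$$
\Xi_{ij,kl}=Y_{i,jkl}+Y_{j,ikl},\qquad Y_{i,jkl}=-\langle\mu_i,\mu_{jkl}\rangle.
$$

The array $Y$ depends only on $G_{13}$ and $c$. Block inversion shows that the matrix on the left of the third condition in (14) is

$$
(0,B_2,B_3)\,G^{-1}(0,B_2,B_3)^\top=B_2H^{-1}B_2^\top+\tilde B\tilde B^\top,
$$

where

$$
\tilde B=R_3+B_2H^{-1}G_{21}g^{-1}G_{13}-(R+\Xi)H^{-1}G_{23}.
$$

If $R+\Xi$ is invertible, the choice of $G_{23}$ makes $\tilde B$ any prescribed smooth $m\times s$ matrix.

Let $R^+$ and $R^-$ be the symmetric and antisymmetric parts of the $m\times m$ matrix $R$. Put $\Phi_{ij,kl}=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. This matrix is positive definite, being the Gram matrix of the products $\xi_i\xi_j$ of standard normal variables. Let $\epsilon>0$ be a small constant.

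**General rank.** Let $c$ list all $s=\binom{d+2}3\ge m$ cubic monomials. The choice of $G_{13}$ then makes $Y_{i,jkl}$ any array symmetric in $j,k,l$. Take

$$
Y_{i,jkl}=\tfrac12\epsilon^{-2}\Phi_{ij,kl}-\tfrac12\big(R^-_{ij,kl}+R^-_{ik,jl}+R^-_{il,jk}\big).
$$

Antisymmetry of $R^-$ gives $\Xi=\epsilon^{-2}\Phi-R^-$. So $H:=R+\Xi=R^++\epsilon^{-2}\Phi$ is symmetric and positive definite, and $B_2=0$. Prescribing $\tilde B=(\Omega^{1/2},0)$ gives (14). The dimension is $d+m+s=\binom{d+3}3-1$.

**Full rank.** Let $c(\theta)=\theta\|\theta\|^2/2$, so that $s=d$, and take $G_{13}=-\frac12\epsilon^{-2}I_d$. Then $\Xi=\epsilon^{-2}\Phi$, and $R+\Xi$ is invertible. Prescribe $\tilde B=0$, and look for $H=\epsilon^{-2}\Phi-\epsilon^{-1}U+R^+$ with $U$ symmetric. The third condition becomes

$$
(U+\epsilon R^-)(\Phi-\epsilon U+\epsilon^2R^+)^{-1}(U+\epsilon R^-)^\top=\Omega.
$$

At $\epsilon=0$ this has the positive definite solution $U_0=\Phi^{1/2}(\Phi^{-1/2}\Omega\Phi^{-1/2})^{1/2}\Phi^{1/2}$. The derivative in $U$ there is $X\mapsto X\Phi^{-1}U_0+U_0\Phi^{-1}X$. It is invertible on symmetric matrices because $U_0\Phi^{-1}$ has positive eigenvalues.

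By the implicit function theorem and compactness, for one small $\epsilon$ there is a solution that is smooth on all of $\Theta$ and makes $H$ positive definite. The dimension is $2d+m=d(d+5)/2$. ∎

### C.2 Proof of Lemma 2

The cubic form $\mathbb E(t^\top w)^3/6-\sum_{a\le d}t_at^\top A_at$ vanishes on $\mathbb R^d\times\{0\}$. It therefore equals $\sum_{a>d}t_at^\top A_at$ for some bounded symmetric matrices $A_a$. For all $a\le p$, put

$$
U_a=\xi_a+n^{-1/2}(\xi^\top A_a\xi-\operatorname{tr}A_a),\qquad A(z)=n^{-1/2}\sum_az_aA_a.
$$

We compare the transforms of $V$ and $U$ at $z=s+it$, for $\|s\|\le1$ and large $n$.

**Low frequencies.** Gaussian integration gives

$$
\mathbb Ee^{z^\top U}=\det(I-2A(z))^{-1/2}\exp\big\{-\operatorname{tr}A(z)+\tfrac12z^\top(I-2A(z))^{-1}z\big\}.
$$

For $\|t\|\le\delta\sqrt n$ with $\delta$ small, the logarithms of both transforms equal

$$
\tfrac12z^\top z+\frac{\mathbb E(z^\top w)^3}{6\sqrt n}+O\Big(\frac{\|z\|^2+\|z\|^4}n\Big).
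$$

Their real parts are at most $C-\|t\|^2/4$. So the transforms differ by at most $Cn^{-1}(1+\|t\|)^4e^{-\|t\|^2/4}$.

**High frequencies.** Write $t=(t',t'')\in\mathbb R^d\times\mathbb R^{p-d}$. Suppose $\|t\|\ge\delta\sqrt n$ and $\|t''\|\le2\delta'\sqrt n$, where $\delta'\le\delta/4$. Then $\|t'\|\ge\delta\sqrt n/2$, and Cramér's condition gives

$$
|\mathbb Ee^{z^\top w/\sqrt n}|\le1-c(\delta)+C(\delta'+n^{-1/2}).
$$

For small $\delta'$, it follows that $|\mathbb Ee^{z^\top V}|\le e^{-cn}$.

For $U$, tilt the law of $\xi$ by $e^{s^\top U}$. The tilt has bounded mass and yields a normal law with bounded mean and covariance $I+O(n^{-1/2})$. Under that law, $t^\top U$ is a constant plus $b^\top\zeta+\zeta^\top A'\zeta$, where $\zeta$ is standard normal, $\|b\|\ge\|t\|/2$ and $\|A'\|\lesssim\|t\|/\sqrt n$. Diagonalizing $A'$ gives

$$
|\mathbb Ee^{z^\top U}|\le C\exp\Big\{-\frac{\|b\|^2}{2(1+4\|A'\|^2)}\Big\}\le Ce^{-cn}.
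$$

Cauchy's estimates now apply. For real $t$ with $\|t''\|\le\delta'\sqrt n$, the difference of the two characteristic functions, and its derivatives up to order $p+1$, are bounded by

$$
C\big(n^{-1}e^{-\|t\|^2/8}+e^{-cn}\big). \tag{16}
$$

**Smoothing.** Let $\chi$ be smooth, real, even and supported in the ball of radius $1/2$, with $\int\chi^2=1$. Then $\chi*\chi$ is the characteristic function of a vector $(\zeta',\zeta'')$ with all moments finite. Put $\omega=(\zeta'/n,\ \zeta''/(\delta'\sqrt n))$, independent of $V$ and $U$. Its characteristic function has bounded derivatives and is supported in $\{\|t'\|\le n,\ \|t''\|\le\delta'\sqrt n\}$.

By (16) and Fourier inversion, the densities of $V+\omega$ and $U+\omega$ differ at $x$ by at most $Cn^{-1}(1+\|x\|)^{-p-1}$. Their total variation distance is therefore $O(1/n)$.

Take a maximal coupling, and extend it to the summands and to $\xi$ by conditional laws. Outside an event of probability $O(1/n)$, the vector $V-U$ is a difference of two copies of $\omega$. Its first $d$ coordinates are thus bounded by $\rho/n$, and the others by $\rho/\sqrt n$. Since $\|U-\xi\|\lesssim(1+\|\xi\|^2)/\sqrt n$, the lemma follows. ∎

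### C.3 Proof of Lemma 3

Under $\theta$, the pair $(X^{(n)},S)$ has density $a_\theta$ with respect to its prior-predictive law. It suffices to show that on $\{\max(L,L')\ge-B\}$,

$$
a_\theta\min(1,|L-L'|)\le3|a_\theta-b_\theta|+2e^B|a_{\theta'}-b_{\theta'}|.
$$

This is clear if $b_\theta=0$. Otherwise $L-L'=\log(b_\theta/a_\theta)-\log(b_{\theta'}/a_{\theta'})$. The inequality $\min(1,|\log x|)\le2|x-1|$ gives

$$
a_\theta\min(1,|L-L'|)\le2|a_\theta-b_\theta|+2e^{-L}|a_{\theta'}-b_{\theta'}|,
$$

which settles the case $L\ge-B$. For $L'\ge-B$, exchange $a$ and $b$, and use $a_\theta\le b_\theta+|a_\theta-b_\theta|$. ∎
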